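# SGD Can Converge to Local Maxima: A Proof without Limit Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Li, Simon and Ueda showed that stochastic gradient descent (SGD) on the loss $xw^2/2$ converges in probability to $w=0$ whenever $\mathbb E\ln|1-\lambda x|<0$, even if this point is a local maximum. We prove this in a few lines, by comparing the series $\sum_t|w_t|$ with the same series started one step later. The proof uses monotone convergence once. It needs no central limit theorem, law of large numbers, tail bound, truncation or auxiliary parameter. It also gives more: the iterates are almost surely summable, and no variance is assumed. We then give short proofs of the accompanying results on slow escape, sharp minima and AMSGrad.

## 1 Introduction

Minibatch noise can turn a local maximum into an attractor of SGD. The title result of Ziyin et al. (2022), their Proposition 2, makes this precise for a quadratic loss: the maximum attracts the iterates if the mean logarithm $\mu$ of the one-step multiplier is negative. Their proof bounds the moments of this logarithm, applies the central limit theorem to $\ln|w_t|$, and reads off the limiting probabilities. One can shorten it by quoting the law of large numbers, but the quoted theorem then does all the work.

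In this work, we study the sum $|w_0|+\dots+|w_n|$ in place of the last iterate. The sum increases with $n$, so it has a limit, and we only need to show that the limit is finite. A one-step recursion does this. The argument adapts a classical idea from ergodic theory, which we credit in Sec. 3.

Sec. 2 fixes the notation, and Sec. 3 compares the known proofs. Sec. 4 shows the argument without noise. The complete proof of the main theorem is in Sec. 5.1, and the rest of Sec. 5 treats the other three results of Ziyin et al. (2022). Their proofs are in Appendix A, on which the main theorem does not depend.

## 2 Background

**Notation and Terminology.** The learning rate is a constant $\lambda>0$, and the data $x_1,x_2,\dots$ are independent and identically distributed (i.i.d.). We write $\mathbf 1_D$ for the indicator of an event $D$, and we set $\ln0=-\infty$ and $0\cdot(-\infty)=0$.

**Definition 1.** For a sampled loss $\hat L(w;x)$, *SGD* is the iteration $w_t=w_{t-1}-\lambda\nabla_w\hat L(w_{t-1};x_t)$.

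The main theorem concerns the loss
$$\hat L(w;x)=\frac x2w^2,\qquad x,w\in\mathbb R.\tag{1}$$
If $\mathbb E[x]<0$, the origin is a strict maximum of the averaged loss. Since $w_t=(1-\lambda x_t)w_{t-1}$, we have
$$|w_t|=|w_0|\,A_1\cdots A_t,\qquad A_t:=|1-\lambda x_t|.\tag{2}$$
Let $\mu:=\mathbb E[\ln A_1]$. The hypothesis $\mu<0$ means that this expectation exists and lies in $[-\infty,0)$. In particular, the positive part of $\ln A_1$ is integrable, and hence so is $\ln(1+A_1)$.

For $a<0$, we denote by $p_a$ the distribution that gives probability $1/2$ to each of $1$ and $a-1$.

## 3 Related Works

**Attraction to Saddle Points.** Propositions 2–5 and Corollary 1 below are versions of the results with the same numbers in Ziyin et al. (2022). Ziyin et al. (2023, Theorem 1) state the criterion $\mu<0$ for arbitrary data distributions and connect it with Lyapunov exponents. Dufort-Labbé et al. (2025, Appendix B) use the same multiplicative walk as a model of dying neurons. The series $\sum_tA_1\cdots A_t$ is known in probability as a perpetuity, and its convergence for $\mu<0$ is classical (Vervaat, 1979; Goldie and Maller, 2000). Our contribution to the main theorem is therefore the proof only.

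**Short Proofs of the Strong Law.** The shortest self-contained routes we know that assume only $\mu<0$ come from short proofs of the strong law of large numbers. Curien (2021) uses truncation, time reversal and optional stopping, and Fitzsimmons (2021) gives an alternative that ends with the zero–one law.

Closest to our proof is the running-maximum argument that descends from Garsia (1965), in the form given by Katok and Hasselblatt (1995, Sec. 4.1). We take from it the idea of comparing an increasing functional with its time shift on the event where it diverges. That argument shows only that the random walk is bounded on one side, so one must also perturb the drift to deduce $w_t\to0$. We replace $\max_t|w_t|$ by $\sum_t|w_t|$. The recursion becomes affine, and the perturbation step disappears, because the terms of a convergent series tend to zero. We have not found this variant in the literature.

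**Shortcuts under Moment Assumptions.** Two folklore arguments apply under further hypotheses.

- If $\ln A_1$ has finite variance, Chebyshev's inequality for $\ln|w_t|$ gives convergence in probability.
- If $A_1$ has a finite moment of positive order, differentiating $p\mapsto\mathbb E[A_1^p]$ at $0$ produces a small $p$ for which $\mathbb E|w_t|^p$ decays geometrically. This device is standard in time series analysis (e.g., Berkes et al., 2003).

Both apply under the variance assumptions of Ziyin et al. (2022), and both are about as short as our proof, so we claim no saving in length over them. Relative to them, the simplification is that no moment has to be assumed or computed, and no threshold or exponent has to be chosen.

## 4 A Warm-up Example

Without noise, the multiplier is a constant $A\ge0$, and the theorem reduces to the convergence of a geometric series. We prove this without summing the series.

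**Proposition 1.** *If $Z_n:=1+A+\dots+A^n$ tends to infinity, then $A\ge1$.*

*Proof.* We have $Z_n\le Z_{n+1}=1+AZ_n$. Dividing by $Z_n$ gives $1\le A+1/Z_n$. Now let $n\to\infty$. $\square$

With noise, the $Z_n$ on the right of the recursion becomes a copy $Z_n'$ with the same distribution. The ratio $Z_n/Z_n'$ is no longer $1$, but its logarithm still has mean zero. This is enough for the same proof to work.

## 5 Main Results

### 5.1 SGD Can Converge Almost Surely to a Local Maximum

**Proposition 2.** *Let $A_1,A_2,\dots\ge0$ be i.i.d. with $\mu=\mathbb E[\ln A_1]<0$. Then $\sum_tA_1\cdots A_t<\infty$ almost surely.*

*In particular, if $\mathbb E\ln|1-\lambda x|<0$, then SGD on the loss (1) converges to $0$ almost surely, and hence in probability, from every initialization.*

*Proof.* Let
$$Z_n:=1+A_1+A_1A_2+\dots+A_1\cdots A_n,\qquad D:=\{Z_n\to\infty\},$$
and define $Z_n'$ and $D'$ in the same way from $A_2,A_3,\dots$. Then $1\le Z_n\le Z_{n+1}=1+A_1Z_n'$. Hence $D\subseteq D'$ and
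$$\mathbf 1_D\ln Z_n\le\mathbf 1_{D'}\ln(1+A_1Z_n').$$
The left side is integrable, because $Z_n\le\prod_{t\le n}(1+A_t)$, and it has the same distribution as $\mathbf 1_{D'}\ln Z_n'$. Subtracting the latter from both sides and taking expectations gives
$$0\le\mathbb E\left[\mathbf 1_{D'}\ln\left(A_1+\frac1{Z_n'}\right)\right]\xrightarrow[n\to\infty]{}\mathbb E[\mathbf 1_{D'}\ln A_1]=\mu\,\mathbb P(D').\tag{3}$$
The limit holds by monotone convergence, since the integrands decrease and are at most $\ln(1+A_1)$. The last equality holds because $D'$ is independent of $A_1$. As $\mu<0$, we get $\mathbb P(D)=\mathbb P(D')=0$. The claim about SGD follows from (2). $\square$

**Remark.** The proof takes logarithms of $Z_n\ge1$ and never of $|w_t|$. It therefore needs no change when an iterate can land exactly on $0$. The example $\lambda=1$, $x\sim p_a$, which Ziyin et al. (2022) treat separately as their Proposition 1, is an instance of the case $\mu=-\infty$.

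**Corollary 1.** *Let $a<0$ and $x\sim p_a$. SGD on the loss (1) converges almost surely to the local maximum if*
$$\frac a{a-1}<\lambda<\frac{a-\sqrt{a^2-8a+8}}{2(a-1)}.$$

*Proof.* Here $\mu=\frac12\ln|q|$, where
$$q=(1-\lambda)\bigl(1+(1-a)\lambda\bigr)=1-a\lambda-(1-a)\lambda^2.\tag{4}$$
For $\lambda>0$, the stated lower bound is equivalent to $q<1$, and the upper bound to $q>-1$. $\square$

The original proof also shows divergence when $\mu>0$. Proposition 2 recovers this, together with the exact rate.

**Corollary 2.** *If $\mu$ is finite and $w_0\ne0$, then $t^{-1}\ln|w_t|\to\mu$ almost surely. In particular, $|w_t|\to\infty$ almost surely if $\mu>0$.*

*Proof.* For $\delta>0$, the sequences $e^{-\mu-\delta}A_t$ and $e^{\mu-\delta}/A_t$ both have mean logarithm $-\delta$. By Proposition 2, the partial products of both are almost surely less than $1$ for all large $t$. This says that $\bigl|t^{-1}\ln|w_t/w_0|-\mu\bigr|<\delta$. Take $\delta=1,\frac12,\frac13,\dots$. $\square$

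Corollary 2 is the strong law of large numbers for $\ln A_t$, obtained here as a consequence of (3).

### 5.2 SGD Can Escape Arbitrarily Slowly

**Definition 2.** For a fixed $w_0\neq0$, the *escape rate* is $\gamma(\lambda):=\lim_{t\to\infty}t^{-1}\mathbb E\ln|w_t|$.

**Proposition 3.** *For the loss (1) with $a<0$ and $x\sim p_a$,*
$$\gamma^*:=\sup_{0<\lambda\le1}\gamma(\lambda)=\ln\frac{2-a}{2\sqrt{1-a}}.$$
*For $\epsilon>0$, we have $\gamma^*<\epsilon$ exactly when $|a|<2\bigl(e^{2\epsilon}-1+e^\epsilon\sqrt{e^{2\epsilon}-1}\bigr)$.*

The proof, in Sec. A.1, only requires maximizing a quadratic.

### 5.3 SGD Can Select the Sharper Minimum

In the last two examples, Ziyin et al. (2022) require each coordinate to stay in $[-1,1]$. We start in this box and clip each coordinate after every step. An unclipped trajectory that stays in the box coincides with the clipped one, so that reading of their hypothesis is covered too.

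After expansion, their two-dimensional loss is
$$\hat L(u,y;x)=u^4+6u^2y^2+y^4-u^2-(1+a)y^2+\tfrac12bxu^2,\tag{5}$$
where $a,b>0$ and $x=\pm1$ with equal probability. Put $r:=\sqrt{(1+a)/2}$, and take $a\le1$ so that $(0,\pm r)$ lie in the box. The Hessian of the averaged loss has trace $8-2a$ at the minima $(\pm1/\sqrt2,0)$ and trace $8+10a$ at the minima $(0,\pm r)$. The latter are therefore the sharper ones.

**Proposition 4.** *Let $0<a\le1$, $0<\lambda\le1/16$, $b=1/\lambda-6$ and $y_0\ne0$. Then SGD on the loss (5) converges almost surely to the sharper minimum $(0,\operatorname{sign}(y_0)\,r)$.*

**Remark.** The original statement assumes that SGD converges, whereas Sec. A.2 proves it. The condition $y_0\ne0$ is necessary, because the line $y=0$ is invariant. The original statement leaves the bound on $\lambda$ unspecified. Its proof reaches a larger value than $1/16$, but drops a factor of $2$ from one multiplier on the way.

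### 5.4 AMSGrad Can Converge to a Local Maximum

On the loss (1), AMSGrad without momentum (Reddi et al., 2018) reads
$$v_t=\beta_2v_{t-1}+(1-\beta_2)(x_tw_{t-1})^2,\qquad\hat v_t=\max(\hat v_{t-1},v_t),$$
$$w_t=\operatorname{clip}\bigl((1-\eta_tx_t)w_{t-1}\bigr),\qquad\eta_t:=\lambda/\sqrt{\hat v_t},$$
with $v_0=\hat v_0=0$ and $0\le\beta_2<1$.

**Proposition 5.** *Let $0<\lambda<1$ and $0<|w_0|\le1$. For every $a\in(-\lambda,0)$, AMSGrad with $x\sim p_a$ converges almost surely to the local maximum $w=0$.*

**Remark.** The original argument chooses $a$ in terms of $\lim_t\hat v_t$, although this limit is random and itself depends on $a$. Sec. A.3 avoids the difficulty by computing the limit on the event that $w_t$ does not tend to $0$.

## 6 Discussion

The convergence of SGD to a local maximum follows from the inequality $Z_n\le1+A_1Z_n'$ by taking expected logarithms. Independence is needed only for the last equality in (3). If the data are merely stationary and ergodic, the events $D\subseteq D'$ still have equal probability. Then $D$ is invariant up to a null set and has probability $0$ or $1$, so the equality and the theorem remain true.

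The method has two limitations. It gives no bound on $\mathbb P(|w_t|>\epsilon)$ at a finite time, which the moment arguments of Sec. 3 do provide. It also does not address the critical case $\mu=0$.

## A Delayed Proofs

### A.1 Proof of Proposition 3

*Proof.* By (2) and linearity of expectation, $\gamma(\lambda)=\mu=\frac12\ln q$ for $0<\lambda\le1$, with $q$ as in (4). This concave quadratic is largest at $\lambda=-a/(2(1-a))\in(0,\frac12)$, where it equals
$$1+\frac{a^2}{4(1-a)}=\frac{(2-a)^2}{4(1-a)}.$$
This gives $\gamma^*$. The inequality $\gamma^*<\epsilon$ is then $a^2<4(e^{2\epsilon}-1)(1+|a|)$, and solving for $|a|$ gives the stated bound. $\square$

### A.2 Proof of Proposition 4

*Proof.* Before clipping, one step multiplies $u$ by
$$1+2\lambda-\lambda bx-\lambda(4u^2+12y^2),\qquad\text{where }0\le4u^2+12y^2\le16.$$
This factor lies in $[-8\lambda,8\lambda]$ if $x=1$, and in $[2-20\lambda,\,2-4\lambda]\subset(0,2)$ if $x=-1$. Hence $|u_t|\le A_t|u_{t-1}|$, where the $A_t$ are i.i.d. and equal $8\lambda$ or $2-4\lambda$ with equal probability. Since $8\lambda(2-4\lambda)<1$, Proposition 2 gives $u_t\to0$ almost surely.

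Fix a trajectory with $u_t\to0$, and assume $y_0>0$ by symmetry. Before clipping, one step sends $y$ to
$$y^+=y\bigl[1+4\lambda(r^2-y^2)-12\lambda u^2\bigr].$$
Since $4r^2\ge2$, the bracket is always at least $1-14\lambda\ge1/8$. It is at least $1$ when $y\le1/2$ and $12u^2\le1$. Choose $T$ such that $12u_t^2\le1$ for $t\ge T$. Then all $y_t$ are positive, and $y_t\ge\min(y_T,1/16)$ for $t\ge T$. Thus $m:=\inf_ty_t>0$.

Next,
$$y^+-r=(y-r)\bigl[1-4\lambda y(y+r)\bigr]-12\lambda u^2y,$$
and $4\lambda m^2\le4\lambda y(y+r)\le1/2$ along the trajectory. Clipping does not increase the distance to $r\in[0,1]$, so
$$|y_{t+1}-r|\le(1-4\lambda m^2)\,|y_t-r|+12\lambda u_t^2.$$
Taking the limit superior of both sides gives $y_t\to r$. $\square$

### A.3 Proof of Proposition 5

*Proof.* Since $|x_tw_{t-1}|\le1-a$ and $x_1w_0\ne0$, we have $0<\hat v_t\le(1-a)^2$ for $t\ge1$. Hence $\eta_t\ge\eta:=\lambda/(1-a)$. Let $N$ be the event that $w_t$ does not tend to $0$.

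We first show that $\eta_t\to\eta$ almost surely on $N$. Fix integers $j,k\ge1$. Start a *trial* whenever $|w_t|\ge(1+\lambda)^{-j}$ and no trial is running. A trial lasts for the next $j+k$ steps, and it succeeds if all of these samples equal $a-1$. Given the past, a trial succeeds with probability $2^{-j-k}$. The probability that the first $n$ trials all take place and fail is therefore at most $(1-2^{-j-k})^n$. So almost surely, for all $j$ and $k$, either there are finitely many trials or some trial succeeds. On $N$, there is a $j$ for which infinitely many trials take place for every $k$.

In a successful trial, each step multiplies $w$ by $1+\eta_t(1-a)\ge1+\lambda$ before clipping. Thus $|w|=1$ after $j$ steps and for the rest of the trial, and the last $k$ squared gradients equal $(1-a)^2$. It follows that
$$\sup_t\hat v_t\ge(1-\beta_2^k)(1-a)^2.$$
Since $k$ is arbitrary and $\hat v_t$ is nondecreasing, $\eta_t\to\eta$ almost surely on $N$.

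The condition $-\lambda<a<0$ gives $\lambda/(1+\lambda)<\eta<1$, so $0<(1-\eta)(1+\lambda)<1$. Choose $\delta>0$ with $(1-\eta+\delta)(1+\lambda+\delta)<1$. The variables $A_t:=|1-\eta x_t|+\delta$ are positive and i.i.d., with negative mean logarithm. By Proposition 2, almost surely $A_T\cdots A_t\to0$ as $t\to\infty$, for every $T$.

Whenever $\eta_t\to\eta$, we have $|w_t|\le A_t|w_{t-1}|$ for all large $t$. Hence $w_t\to0$ almost surely on $N$, which means that $\mathbb P(N)=0$. $\square$
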